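# On the worst-case uncomputability of the one-step replica symmetry breaking free energy on the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-step replica symmetry breaking (1RSB) partition function of Del Ferraro, Wang, Zhou and Aurell. It is a sum over the fixed points of plaquette Generalized Belief Propagation (GBP) on the square lattice, weighted by their Kikuchi free energy and a Parisi parameter $y$. We construct Ising samples, with specially designed couplings and fields from a finite set, whose fixed points can all be listed. There is either one or exponentially many, according to whether a given tiling problem has a solution. For $y$ in any prescribed bounded range, computing the logarithm of this sum per spin to a certain constant accuracy is then NP-hard for single instances. For large periodic samples with free boundaries it is algorithmically impossible. One periodic sample has a complexity which exists and is an uncomputable number. The construction tolerates small bounded disorder, and the results also hold if only local minima are counted. They concern worst-case samples, not typical ones.

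## I. Introduction

Mean-field theories of glasses describe a sample through the stationary points, or states, of an approximate free energy. At the 1RSB level the states $k$, with free energies $F_k$, become the configurations of a second model,

$$\Xi(y)=\sum_k e^{-yF_k}. \tag{1}$$

The generalized free energy is $-y^{-1}\ln\Xi(y)$, and $N^{-1}\ln\Xi(0)$ is the total complexity of a sample of $N$ spins. On locally tree-like graphs the states are fixed points of Belief Propagation (BP), and (1) is estimated by Survey Propagation [1, 2].

On a lattice, short loops are better handled by the Kikuchi approximation [3], whose stationary points are the fixed points of GBP [4]. In the two-dimensional Edwards-Anderson model these have been linked numerically to metastable states [5]. Replica symmetry breaking was combined with region graphs in [6, 7]. Del Ferraro, Wang, Zhou and Aurell [8] asked whether the sum (1) over Kikuchi states can be computed efficiently. They wrote it as a second-level lattice model, with the GBP messages as variables and the GBP equations as hard constraints, and applied a plaquette approximation to that model.

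One would hope to improve this scheme systematically by enlarging the second-level regions. For the ordinary partition function $Z$, large regions do suffice. Deleting the bonds between boxes of side $s$ changes $N^{-1}\ln Z$ by $O(\max|J|/s)$, so any fixed accuracy is reached in linear time.

In this paper we show that no method has such a guarantee for $\Xi$. There is an accuracy per spin which is NP-hard to reach on single instances, and which no algorithm reaches for all periodic samples in the thermodynamic limit. The approximation (1) is thus harder to compute than the exact free energy. In the samples we construct, one violated constraint anywhere in the lattice removes every state but one, saddles included.

Section II recalls the model and the GBP equations. In Section III we construct the samples and count their states. In Section IV we derive the lower bounds and compare them with [8] and other work, and Section V discusses their scope. Three appendices contain an approximation lemma and the bounds which exclude unwanted fixed points.

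## II. The model and its Kikuchi states

We place spins $\sigma_i=\pm1$ on the $L\times L$ torus, $N=L^2$, with energy

$$E(\underline\sigma)=-\sum_{a=(ij)}J_a\sigma_i\sigma_j-\sum_i h_i\sigma_i .$$

The inverse temperature is absorbed in $J$ and $h$. By *free boundary conditions* we mean that the couplings across the two seams of the torus are set to zero.

### A. Plaquette-rod-vertex free energy

The regions are the plaquettes $\alpha$, the rods $a$ and the vertices $i$. They carry mutually consistent beliefs $b_\alpha,b_a,b_i$, with entropies $S_\alpha,S_a,S_i$, magnetizations $m_i$ and rod correlations $c_a$. The Kikuchi free energy is

$$F_K=-\sum_aJ_ac_a-\sum_ih_im_i-\sum_\alpha S_\alpha+\sum_aS_a-\sum_iS_i. \tag{2}$$

A *state* is a stationary point of (2) with strictly positive beliefs. Its *index* is the number of negative eigenvalues of the Hessian. In (1) each state is counted once, as in the definition given in [8]. We write $\Xi_{\min}$ for the same sum restricted to local minima.

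### B. GBP fields and gauge invariance

The states are the beliefs of the GBP fixed points [4, 8]. As in [8], the messages are parametrized by fields $u_{a\to i}$, $u^{(i)}_{\alpha\to a}$ and $U_{\alpha\to a}$. Each belief is then an Ising measure on its region. We call its couplings $K_{\alpha a}$ or $K_a$, and its fields $H_{\alpha i}$, $H_{ai}$ or $H_i$.

Let $\alpha,\alpha'$ be the plaquettes containing $a$, and let $a,a'$ be the rods of $\alpha$ at $i$. Then

$$\begin{aligned}
&K_{\alpha a}=J_a+U_{\alpha'\to a},\qquad K_a=K_{\alpha a}+U_{\alpha\to a},\qquad H_i=h_i+\sum_{a\ni i}u_{a\to i},\\
&H_{ai}-H_i=u^{(i)}_{\alpha\to a}+u^{(i)}_{\alpha'\to a}-u_{a\to i},\\
&H_{ai}+H_{a'i}-H_i-H_{\alpha i}=u^{(i)}_{\alpha\to a}+u^{(i)}_{\alpha\to a'} .
\end{aligned}\tag{3}$$

The gauge fixing of [8, 9] sets one of the last two fields to zero. After that, (3) determines all messages locally and continuously from the beliefs. Counting states is therefore the same as counting gauge-fixed GBP fixed points. Summing (3) around a vertex also gives

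$$\sum_{\alpha\ni i}H_{\alpha i}-\sum_{a\ni i}H_{ai}+H_i=h_i. \tag{4}$$

## III. Samples with a prescribed set of states

A *rule* is a subset $R\subseteq\{0,1\}^4$, which lists the allowed bits on the four sides of a square cell. Consider an $n\times n$ array of rules $R_v$, with $n\ge3$. A *solution* chooses an element of $R_v$ in each cell so that adjacent cells agree on their common side. With free boundary conditions, no agreement is required across the seams. Let $\Omega$ be the number of solutions.

**Theorem 1.** *For every $\tau>0$ there are an even integer $\Lambda$, constants $\delta,C>0$, and, for each rule $R$, a rational number $\phi_R$ and a $\Lambda\times\Lambda$ pattern of rational couplings and fields, with the following property.*

*Take any array, with either boundary condition, and replace each rule by its pattern. Then change every coupling and field arbitrarily by at most $\delta$. All states of the resulting sample are nondegenerate, and*

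$$\#\{\text{states}\}=1+4^{n^2}\Omega,\qquad \#\{\text{local minima}\}=1+2^{n^2}\Omega . \tag{5}$$

*Moreover, every state satisfies*

$$\Big|F_K-\sum_v\phi_{R_v}\Big|\le\tau n^2+Cn. \tag{6}$$

We first obtain the counts (5) for a potential with one real variable per cell. We then transfer them to a Bethe free energy, and finally to (2).

Each transfer uses a standard *continuation principle*. Suppose that a family of functions depends continuously, in $C^2$, on a parameter in a compact interval. Suppose also that all its stationary points are nondegenerate and lie in a fixed compact subset of the open domain. By the implicit function theorem they then form disjoint continuous branches, each of constant index. Coding equilibria by symbols in this way is the idea of the anti-integrable limit [10].

All functions below are sums of local terms of finitely many types, and each variable enters boundedly many terms. The operator norm of a Hessian is therefore at most a constant times its largest entry. No constant below depends on $n$, the array or the boundary condition.

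### A. A soft-spin potential

We use 32 *symbols* $t$, each consisting of four side bits and one spare bit, and a *blank* symbol $0$. Choose disjoint intervals $I_t=[a_t-\rho,a_t+\rho]\subset(0,\frac12)$, with $I_0$ the leftmost.

For a lattice direction $e\in\{e_1,e_2\}$, call a pair $(t,t')$ *good* if neither symbol is blank and they agree on their common side. Otherwise call it *bad*. Choose smooth functions $W_e$ on $[-1,1]^2$ such that $W_e(x,0)=0$ and, on $I_t\times I_{t'}$,

$$W_e(x,x')=\begin{cases}0&\text{if }(t,t')\text{ is good},\\ x+x'&\text{if }(t,t')\text{ is bad}.\end{cases}$$

Let $M=1+4\max|\partial W_e|\ge5$, where the maximum is over all first partial derivatives. For each rule choose a smooth $V_R$ on $[-1,1]$ with

$$V_R'(x)\ \begin{cases}\le-M&\text{to the left of }I_0,\\ =M(x-a_0)/\rho&\text{on }I_0,\\ =(M+1)(x-a_t)^2/\rho^2-\frac12&\text{on }I_t,\text{ if the side bits of }t\text{ lie in }R,\\ \ge M&\text{elsewhere.}\end{cases}$$

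Define

$$\Phi_0(x)=\sum_v\Big[V_{R_v}(x_v)+\sum_eW_e(x_v,x_{v+e})\Big].$$

With free boundary conditions, here and below, $x_{v+e}$ is read as $0$ across a seam.

Suppose that $\|\nabla\Phi_0\|_\infty\le\frac14$. Then $|V'_{R_v}(x_v)|<M$, so each $x_v$ lies inside $I_0$ or inside an interval allowed by $R_v$. Every cell thus carries a symbol, and

$$\partial_v\Phi_0=V_{R_v}'(x_v)+B_v ,$$

where $B_v\le4$ is the number of bad pairs containing $v$.

In a non-blank cell $V'\ge-\frac12$. This forces $B_v=0$ and $(M+1)(x_v-a_t)^2/\rho^2\ge\frac14$, so that $|V''|\ge\sqrt{M+1}/\rho\ge1$. In a blank cell $V''=M/\rho\ge1$. The Hessian of $\Phi_0$ is therefore diagonal, with entries of modulus at least one.

We can now list the stationary points. A neighbour of a blank cell has $B_v\geq1$ and must itself be blank. Since the array is connected, there are only two cases.

* All cells are blank. This gives exactly one stationary point, which is a minimum.
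* No cell is blank, and the side bits form a solution. In each cell we may then choose the spare bit and one of the two zeros of $V'$ in $I_t$. Exactly one of these zeros has $V''>0$.

Hence $\Phi_0$ has the counts (5).

Next we replace $\Phi_0$ by a potential that Ising spins can realize. By Appendix A, any smooth function on $[-1,1]^2$ can be approximated in $C^2$ by functions

$$P(x,x')=Q(x,x')-\sum_k\sqrt{\Gamma_k^2+(w_kx+w_k'x'+\theta_k)^2}, \tag{7}$$

where the sum is finite, $\Gamma_k>0$, and $Q$ is a polynomial of degree at most two. Let $P_{R,e_1}$ approximate $V_R(x)+W_{e_1}(x,x')$ and let $P_{R,e_2}$ approximate $W_{e_2}$. On $(-1,1)^{n^2}$ put

$$\Phi(x)=\sum_v\Big[-\Gamma_0\sqrt{1-x_v^2}+\sum_eP_{R_v,e}(x_v,x_{v+e})\Big].$$

If $|x_v|\ge\frac12$, then $\partial_v\Phi_0$ has the sign of $x_v$ and modulus at least one. The derivative of the $\Gamma_0$ term has the same sign. On $[-\frac12,\frac12]$ that term is $O(\Gamma_0)$ in $C^2$. We can therefore fix $\Gamma_0>0$ and the approximation errors so small that

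$$\|\nabla\Phi\|_\infty\le\tfrac18\ \Longrightarrow\ \|\nabla\Phi_0\|_\infty\le\tfrac14\ \text{ and all eigenvalues of }\nabla^2\Phi\text{ have modulus}\ge\tfrac12 . \tag{8}$$

The same holds for every convex combination of $\Phi$ and $\Phi_0$. By continuation, their stationary points correspond one-to-one, with the same symbols and indices.

### B. Rings as soft spins

Call a rod *active* if it lies on an even row or an even column of the lattice, and *idle* otherwise. Vertices with two odd coordinates are *centres*. The remaining vertices and the active rods form the *active graph*, which is a square lattice with every edge subdivided. Its Bethe free energy is

$$F_B=\sum_{a\text{ active}}(\mathcal I_a-J_ac_a)-\sum_{i\text{ not a centre}}(S_i+h_im_i),$$

where $\mathcal I_a=S_i+S_j-S_a$ is the mutual information on the rod $a=(ij)$.

The Bethe free energy of a graph with a single cycle is known to be convex [11]. At strong coupling it also becomes almost flat along the common magnetization. We use such a ring as a continuous neuron in the sense of Hopfield [12].

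*Layout.* For each rule, draw the following diagram in a square.

* A node $X$ reaches the left and bottom sides.
* Nodes $Y_{e_1}$ and $Y_{e_2}$ reach the right and top sides respectively.
* Each square root in $P_{R,e}$ has a *hidden* node, linked to $X$ and to $Y_e$.
* There is a direct link from $X$ to each $Y_e$, and a loop at each of $X$, $Y_{e_1}$, $Y_{e_2}$.

Apart from the loops, the diagram consists of two bundles of parallel paths, so it is planar. For a large even $\Lambda$, common to all rules, it can thus be drawn in a $\Lambda\times\Lambda$ piece of the active graph. Nodes become disjoint connected subgraphs, and links and loops become single further rods.

We take each $Y_e$ to be a tree. We give $X$ and each hidden node exactly one cycle, of length eight. Finally, $Y_e$ in cell $v$ is joined to $X$ in cell $v+e$ by one rod, whose position does not depend on the rules.

These joining rods and the rods of the node subgraphs are called *strong*. All other active rods are *weak*. The components formed by the strong rods, single vertices included, are *clusters*, and they have bounded size. Each cluster is either a tree or a *ring*, meaning that it has exactly one cycle. The ring containing $X$ in cell $v$ is called *visible*. Cutting a seam only detaches some of the $Y_e$, which become tree clusters.

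*Couplings.* For small $\varepsilon>0$ we take the following *nominal* values:

$$e^{-2J_a}=\gamma_a\varepsilon\ \ (a\text{ strong}),\qquad J_a=\varepsilon w_a\ \ (a\text{ weak}),\qquad h_i=\varepsilon\theta_i .$$

Idle couplings and fields at centres are zero. On a visible cycle $\gamma_a=\Gamma_0/8$, on the $k$-th hidden cycle $\gamma_a=\Gamma_k/8$, and elsewhere $\gamma_a=1$.

To specify $w_a$ and $\theta_i$, give all vertices of $X$, of $Y_e$ and of the $k$-th hidden node the values $x$, $x'$ and $z_k$ respectively. Choose the weights on the links, loops and nodes so that $-\sum w_a m_im_j-\sum\theta_im_i$ equals the sum over $e$ of

$$Q(x,x')-\sum_kz_k(w_kx+w_k'x'+\theta_k), \tag{9}$$

up to a constant. All other $w_a$ and $\theta_i$ are zero. Put

$$F_0=-\sum_{a\text{ strong}}J_a-\#\{\text{tree clusters}\}\ln2 ,$$

evaluated at the nominal couplings.

**Lemma.** *For every sufficiently small $\varepsilon$ there is $\eta>0$ such that the following holds whenever the couplings and fields of the active graph are within $\varepsilon^2$ of their nominal values.*

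1. *The stationary points of $F_B$ correspond one-to-one to those of $\Phi_0$, with the same indices.*
2. *At each of them, all eigenvalues of the Hessian in the variables $(m,c)$ have modulus at least $\eta$.*
3. *At each of them $F_B=F_0+O(\varepsilon n^2)$, with a constant independent of $\varepsilon$.*

*Proof.* **Rescaling.** Orient the strong rods of a ring around its cycle and away from it. Orient those of a tree away from a root. Every vertex other than a root is then the head of exactly one strong rod. Hence

$$\sum_{\text{strong}}\mathcal I_a-\sum_iS_i=-\sum_{\text{strong}}S(\text{head}\mid\text{tail})-\sum_{\text{roots}}S_i .$$

We introduce new coordinates.

* On a strong rod from $i$ to $j$, put $b_a(+,-)=\varepsilon p_a$ and $b_a(-,+)=\varepsilon q_a$. Then $c_a=1-2\varepsilon(p_a+q_a)$ and $m_j-m_i=2\varepsilon(q_a-p_a)$.
* For a ring $\mathcal C$, let $x_{\mathcal C}$ be the magnetization of a marked vertex of its cycle.
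* For a tree $\mathcal C$, write the root magnetization as $\sqrt\varepsilon\,\mu_{\mathcal C}$, and put $x_{\mathcal C}=0$.
* On a weak rod, put $c_a=m_im_j+\sqrt\varepsilon\,\kappa_a\sqrt{(1-m_i^2)(1-m_j^2)}$.

The only equality constraint is $\sum(p_a-q_a)=0$ around each cycle. For a constant $A$, let $\mathcal K$ be the compact set

$$|x_{\mathcal C}|\le1-1/A,\qquad 1/A\le p_a,q_a\le A,\qquad|\kappa_a|,|\mu_{\mathcal C}|\le A .$$

Appendix B shows that $\mathcal K$ contains all stationary points of $F_B$, with $A$ independent of $\varepsilon$. For small $\varepsilon$, every point of a fixed neighbourhood of $\mathcal K$ represents positive beliefs.

Let $\pi=(1+m_i)/2$ at the tail of a strong rod, and let $\bar\pi=1-\pi$. At nominal coupling the rod contributes

$$-J_a+\varepsilon p\ln\frac p{\gamma\pi}+\varepsilon q\ln\frac q{\gamma\bar\pi}+(\pi-\varepsilon p)\ln\Big(1-\frac{\varepsilon p}\pi\Big)+(\bar\pi-\varepsilon q)\ln\Big(1-\frac{\varepsilon q}{\bar\pi}\Big),$$

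because the terms in $\ln\varepsilon$ cancel. On a weak rod $\mathcal I_a=\varepsilon\kappa_a^2/2+O(\varepsilon^{3/2})$. At a root $S_i=\ln2-\varepsilon\mu^2/2+O(\varepsilon^2)$.

Every local term of $f_\varepsilon=(F_B-F_0)/\varepsilon$ is therefore smooth in the new coordinates and in $\sqrt\varepsilon$, up to $\varepsilon=0$. The limit is

$$\begin{aligned}f_0={}&\sum_{\text{strong}}\Big[p\ln\frac p{\gamma\pi}+q\ln\frac q{\gamma\bar\pi}-p-q\Big]+\frac12\sum\kappa_a^2+\frac12\sum\mu_{\mathcal C}^2\\&-\sum_{\text{weak}}w_ax_{\mathcal C(i)}x_{\mathcal C(j)}-\sum_i\theta_ix_{\mathcal C(i)} .\end{aligned}$$

Here $\mathcal C(i)$ is the cluster of $i$, and now $\pi=(1+x_{\mathcal C})/2$. Changing the couplings and fields by at most $\varepsilon^2$ changes each term of $f_\varepsilon$ by $O(\varepsilon)$ in $C^2$.

**The limit.** Fix the variables $x=(x_v)$ of the visible rings. The remaining variables split into independent groups: $(z,p,q)$ for each hidden ring, $(p,q)$ for each other cluster, and the individual $\kappa_a$ and $\mu_{\mathcal C}$.

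Each group has a positive definite Hessian. This needs checking only for a hidden ring, where the Hessian form is

$$\sum_a\Big[p_a\Big(\frac{dp_a}{p_a}-\frac{d\pi}\pi\Big)^2+q_a\Big(\frac{dq_a}{q_a}+\frac{d\pi}{\bar\pi}\Big)^2\Big].$$

If this vanishes, the cycle constraint gives $d\pi\sum_{\text{cycle}}(p_a/\pi+q_a/\bar\pi)=0$. Thus $d\pi=0$, and the whole variation is zero.

The minimizers are explicit. A strong rod outside the cycles has $p=\gamma\pi$ and $q=\gamma\bar\pi$, and contributes a constant. On a cycle $p_a=q_a=\gamma\sqrt{\pi\bar\pi}$, and the eight rods together contribute $-\Gamma\sqrt{1-x_{\mathcal C}^2}$. Finally,

$$\min_z\big[-\Gamma\sqrt{1-z^2}-zs\big]=-\sqrt{\Gamma^2+s^2}.$$

By (7) and (9), minimizing over all groups leaves $\Phi(x)$ plus a constant. So $f_0$ and $\Phi$ have corresponding stationary points, with equal indices. We enlarge $A$ so that these lie in $\mathcal K$.

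**Continuation.** Suppose that $\|\nabla f_0\|_\infty\le\eta_0$ at a point of $\mathcal K$. The group functions are uniformly convex on compact sets, so each group is within $O(\eta_0)$ of its minimizer. Hence $\|\nabla\Phi(x)\|_\infty=O(\eta_0)$, and (8) applies if $\eta_0$ is a small constant.

At the minimizer, completing the square turns $\nabla^2f_0$ into the direct sum of $\nabla^2\Phi$ and the positive group Hessians. This change of variables and its inverse have bounded norms. The eigenvalues of $\nabla^2f_0$ are thus bounded away from zero at the minimizer. For small $\eta_0$ the same holds at the given point.

At a stationary point of $f_\varepsilon$ we have $\|\nabla f_0\|_\infty=O(\sqrt\varepsilon)$ and $\|\nabla^2f_\varepsilon-\nabla^2f_0\|=O(\sqrt\varepsilon)$. For small $\varepsilon$, all these points are therefore uniformly nondegenerate. Continuation, first in $\sqrt\varepsilon$ and then in the perturbation, proves claim 1.

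At fixed $\varepsilon$, the coordinate change and its inverse are local, with bounded derivatives on $\mathcal K$. This gives claim 2. Claim 3 follows from $f_\varepsilon=O(n^2)$ on $\mathcal K$. ∎

By (8), the marked magnetization $x_v$ stays in the same interval $I_t$ along each branch. It therefore still displays the symbol of its cell.

### C. From the Bethe to the Kikuchi free energy

Fix $\varepsilon$ so small that the Lemma applies and the error in claim 3 is at most $\tau n^2/3$. From now on constants may depend on $\varepsilon$. Let all couplings and fields, including those on idle rods and at centres, be within $\delta$ of their nominal values.

A plaquette has one centre $o$, two neighbours $i,j$ of $o$, and an opposite corner $k$. The rods $ki$ and $kj$ are active, while $oi$ and $oj$ are idle. Expressing the entropies in (2) through mutual informations gives the identity

$$F_K=F_B+\sum_oG_o,\qquad G_o=-S_o-h_om_o-\sum_{a\ni o}J_ac_a+\sum_{\alpha\ni o}D_\alpha, \tag{10}$$

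where

$$D_\alpha=\mathcal I(i;j\mid k)+\Big[\mathcal I(o;i,j,k)-\tfrac12\mathcal I(o;i)-\tfrac12\mathcal I(o;j)\Big].$$

Both summands of $D_\alpha$ are non-negative. Both vanish at

$$b^*_\alpha=\tfrac12\,b_{ki}\,b_{kj}/b_k .$$

Use the moments of the beliefs as coordinates. Then $G_o$ depends on the active variables $(m,c)$ around $o$, and on *internal* variables which appear in no other term of (10).

Take first $\delta=0$ and fix the active variables. Then $b^*$ minimizes $G_o$, with value $-\ln2$. We claim that this minimum is nondegenerate. The Hessian is a sum of non-negative forms, so a null direction must be null for each of them.

From $-S_o$ we get $dm_o=0$. At fixed active variables $\mathcal I(i;j\mid k)$ is a constant minus the entropy of $b_{ijk}$, so also $db_{ijk}=0$. The variation therefore has the form

$$db_\alpha=b^*_\alpha\,\sigma_o\,g(\sigma_i,\sigma_j,\sigma_k),\qquad\mathbb Eg=0 .$$

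On it, the Hessian of the bracket in $D_\alpha$ equals

$$\tfrac12\mathbb E\big[(g-\mathbb E[g\mid\sigma_i])^2\big]+\tfrac12\mathbb E\big[(g-\mathbb E[g\mid\sigma_j])^2\big].$$

This vanishes only if $g$ is a function of $\sigma_i$ alone and also of $\sigma_j$ alone. Since $b^*_\alpha>0$, such a $g$ is constant, and hence zero. The claim follows.

Appendix C shows that, for small $\delta$, *every* state has beliefs bounded away from zero and satisfies $b_\alpha=b_\alpha^*+O(\delta)$. We may therefore apply the implicit function theorem to each $G_o$ separately, uniformly over a compact set of active variables. Near $b^*$ it has a unique stationary point in the internal variables. This point is a nondegenerate minimum, with value $-\ln2+\Delta_o(m,c)$, where $\Delta_o=O(\delta)$ in $C^2$.

For $\delta=0$ we have $\Delta_o=0$. The states then correspond exactly to the stationary points of $F_B$, with the same indices.

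For $\delta>0$, a state satisfies $\nabla F_B=-\nabla\sum_o\Delta_o$, and each entry of the right-hand side is $O(\delta)$. The couplings and fields enter $F_B$ only as coefficients of linear terms. The active part of the state is thus an exact stationary point of $F_B$ for parameters shifted by $O(\delta)$, and the shift does not affect the Hessian.

For small $\delta$ the shifted parameters are within $\varepsilon^2$ of the nominal ones, and $\|\nabla^2\sum_o\Delta_o\|<\eta$. By the Lemma, the Hessian of $F_B+\sum_o\Delta_o$ is nondegenerate. It is the Schur complement of the positive internal block of $\nabla^2F_K$, so the state is nondegenerate as well.

Continuation along the segment from the nominal parameters to the actual ones now proves (5).

At every state we also have

$$\big|F_K-F_0+\tfrac N4\ln2\big|\le\tau n^2/3+O(\delta n^2).$$

The number $F_0-\frac N4\ln2$ is a sum of one constant per cell, depending only on its rule, plus an $O(n)$ correction from the seams. Taking $\delta$ small and rounding these constants to rationals gives (6). Finally, we round the nominal parameters to rationals within $\delta/2$ and halve $\delta$. This completes the proof of Theorem 1. ∎

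## IV. Limits on computing the generalized free energy

Given a doubly periodic pattern of couplings and fields, let

$$\psi(y)=\limsup_{\nu\to\infty}\frac1N\ln\Xi(y),$$

taken along samples of $\nu\times\nu$ whole periods with free boundary conditions.

**Theorem 2.** *For every $Y>0$ there are a finite set $\mathcal J\subset\mathbb Q$ and a constant $c_0>0$ such that the following holds for samples with couplings and fields in $\mathcal J$, and for each fixed $y$ with $|y|\le Y$.*

* *(a) It is NP-hard to compute $N^{-1}\ln\Xi(y)$ for a finite sample within an additive error $c_0$.*
* *(b) No algorithm takes the unit cell of a periodic pattern and always returns $\psi(y)$ within $c_0$.*
* *(c) For some periodic pattern, $\psi(0)$ exists as a limit and is not a computable number.*
* *(d) For some periodic pattern, $N^{-1}\ln\Xi(y)$ has no limit along tori made of whole periods.*

*All four statements also hold for $\Xi_{\min}$.*

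Apply Theorem 1 with $\tau=1/(10Y)$. Let $\mathcal J$ consist of zero and the values used in the patterns, and put $c_0=1/(5\Lambda^2)$. By (5) and (6), for both $\Xi$ and $\Xi_{\min}$,

$$\frac1{n^2}\Big[\ln\Xi(y)+y\sum_v\phi_{R_v}\Big]\ \begin{cases}\le0.1+o(1)&\text{if }\Omega=0,\\ \ge\ln2-0.1-o(1)&\text{if }\Omega\ge1.\end{cases}\tag{11}$$

The gap between the two constants exceeds $0.49$. Since $N=\Lambda^2n^2$, an error of $c_0$ per spin is an error of $0.2$ in (11). Such an estimate therefore decides whether $\Omega=0$ when $n$ is large.

### A. Single instances

Rules can express wires, turns, crossings, branchings, NAND gates, free input bits and an output forced to one. Unused sides are forced to zero. Any Boolean circuit can thus be laid out, in polynomial time, as an array whose solutions correspond one-to-one to the accepted inputs. Empty cells can be added to make $n$ large. Circuit satisfiability is NP-complete, so (11) proves (a).

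### B. Periodic samples

A set $T$ of Wang tiles is a finite set of unit squares with coloured sides. In a tiling, adjacent sides must have equal colours. Let $T_\nu$ be the number of tilings of a $\nu\times\nu$ square. By compactness, $T$ tiles the plane if and only if $T_\nu>0$ for all $\nu$. We use two known results.

* It is undecidable whether $T$ tiles the plane. There are also *aperiodic* sets, which tile the plane but no torus (Berger [13]).
* If $T$ tiles the plane, $\nu^{-2}\ln T_\nu$ converges to the topological entropy $s_T$ of its tilings. Every non-negative limit of a computable decreasing sequence of rationals is such an entropy, and some of these limits are uncomputable (Hochman and Meyerovitch [14], Theorems 3.1 and 1.1; the convergence goes back to Friedland).

The theorems of [14] are stated for shifts of finite type. Each of these is isomorphic to the set of tilings by some $T$.

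Given $T$, write its colours in binary. Build a $d\times d$ array which carries the bits of four colours at matching positions on its four sides, with all other boundary bits zero. Inside it, place a circuit which checks that the four colours form a tile of $T$. This array is computable from $T$. Repeating it $\nu\times\nu$ times gives $\Omega=T_\nu$ with free boundary conditions. With periodic boundary conditions, $\Omega$ counts the tilings of the $\nu\times\nu$ torus.

By (11), an estimate of $\psi(y)$ within $c_0$ would decide whether $T$ tiles the plane. This proves (b).

If $T$ tiles the plane, (5) gives

$$\lim_{\nu\to\infty}\frac1N\ln\Xi(0)=\frac1{\Lambda^2}\Big(\ln4+\frac{s_T}{d^2}\Big), \tag{12}$$

with $\ln2$ in place of $\ln4$ for $\Xi_{\min}$. Choosing $s_T$ uncomputable proves (c).

For (d), take two tiles which must alternate along each row. They tile the torus exactly when $\nu$ is even, so (11) separates the even and odd subsequences. This completes the proof of Theorem 2. ∎

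### C. Comparison with the second-level Kikuchi approximation and earlier work

The scheme of [8] works with distributions of GBP fields on bounded regions. They are required to satisfy the GBP equations inside each region and to agree on overlaps. An aperiodic tile set shows what these requirements miss.

For such a set, every torus made of whole periods has exactly one state. The samples with free boundaries instead have at least $4^{n^2}$ non-blank states. Take the uniform measure on these, average it over translations by periods, and pass to a weak limit along a subsequence. This is possible because the gauge-fixed fields are uniformly bounded, by (3) and Appendix C.

The GBP equations are local and continuous. The limit is therefore a periodic measure on GBP fixed points of the infinite lattice. Under it the spare bits, read from the marked magnetizations, are independent and unbiased.

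Now fix any bound on the diameter of the second-level regions. On every sufficiently large torus made of whole periods, the marginals of this measure satisfy all the hard constraints and all the consistency conditions. They display at least one bit of entropy per cell, although the sample has a single state. Thus no finite region size makes these conditions sufficient. We do not claim that these particular marginals are stationary for the second-level free energy.

Among earlier results, Watanabe has determined the generic number of complex BP fixed points on a finite graph [15]. He has also built graphs whose fixed points sweep out surfaces of any genus as two fields vary [16]. These works concern the algebra and topology of the Bethe equations, rather than their thermodynamic limit.

Barahona [17] proved that finding the exact ground state of a planar spin glass in a field is NP-hard. That hardness disappears if a fixed error per spin is allowed, whereas Theorem 2(a) tolerates one. Tilings have also been used to bring computability obstructions into the zero-temperature behaviour of lattice models [18]. Here the model has finite Ising pair couplings at positive temperature, and its exact free energy is computable. The hard constraints come only from the fixed point equations.

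## V. Discussion

We have shown that the second-level model of [8] can encode an arbitrary tiling problem, with an exact count of its states. Consequently no refinement of that scheme can reach accuracy $c_0$ on all samples with parameters in $\mathcal J$ in polynomial time, unless P = NP. For periodic samples in the thermodynamic limit, no running time suffices. We close with three comments.

First, the construction does not rely on exact values or on vanishing couplings. One may add independent noise, uniform in $[-\delta,\delta]$, to every coupling and field. The counts (5) and the uncomputable complexity (12) are then the same for every realization of the noise.

Second, the samples are designed, they have non-zero fields, and $c_0$ and $\delta$ are small. The results leave open how well the scheme of [8] performs on typical Gaussian or $\pm J$ samples. They show that a proof of asymptotic exactness for any such scheme would have to use more than bounded couplings and the geometry of the lattice.

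Third, we have treated the sum (1) itself, which corresponds to keeping the Jacobian determinant in the integral representation of [8]. Dropping the determinant reweights the same states. We have not estimated those weights, and Theorem 2 is not claimed for the reweighted sum.

## Appendix A: Approximation by hidden rings

We prove that the functions (7) approximate smooth functions on $[-1,1]^2$ in $C^2$. This is a variant of neural network approximation with derivatives [19], in which all output weights have the same sign.

Polynomials are dense in $C^2$. Powers of linear forms span the homogeneous polynomials of each degree. It is therefore enough to treat a polynomial $\varphi(s)$ of a single variable $s=wx+w'x'$, which ranges in some interval $[-r,r]$.

Choose a constant $C_1$ such that $C_1-\varphi''>0$ on $[-r-1,r+1]$, and put

$$\chi_\Gamma(s)=\frac12\int_{-r-1}^{r+1}\big(C_1-\varphi''(\theta)\big)\sqrt{\Gamma^2+(s-\theta)^2}\,d\theta .$$

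Differentiating twice produces the kernel $\frac12\Gamma^2(\Gamma^2+s^2)^{-3/2}$. It has integral one and concentrates at the origin as $\Gamma\to0$. Hence $(\varphi+\chi_\Gamma)''\to C_1$ uniformly on $[-r,r]$. For small $\Gamma$, the function $\varphi+\chi_\Gamma$ is thus close in $C^2$ to a quadratic polynomial.

At fixed $\Gamma$, the Riemann sums for $\chi_\Gamma$ converge in $C^2$. Their weights are positive and can be moved inside the square roots. This gives the form (7).

## Appendix B: Bounds on the BP fields

The constants in this appendix do not depend on $\varepsilon$. A stationary point of $F_B$ is a BP fixed point [4]. Its messages $u$ and cavity fields $g$ satisfy $\tanh u=\tanh J\tanh g$, so that $|u|\le\min(|J|,|g|)$.

All external fields and all messages on weak rods are $O(\varepsilon)$. Clusters have bounded size. By induction from the leaves, all messages inside a tree cluster are $O(\varepsilon)$, and so are all messages directed towards the cycle of a ring.

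Let $\bar g$ be the largest modulus of the cavity fields travelling in one direction around a cycle. Consider the rod preceding the place where it is attained, and put $t=e^{-2J}$ for that rod. The message $u(g)$ is odd and increasing, so $\bar g\le u(\bar g)+O(\varepsilon)$. Explicitly,

$$\frac12\ln\frac{1+te^{2\bar g}}{1+te^{-2\bar g}}=\bar g-u(\bar g)\le O(\varepsilon).$$

Since $t$ lies between two positive multiples of $\varepsilon$, this gives $te^{2\bar g}=O(\varepsilon)$, and so $\bar g=O(1)$. The messages directed away from the cycle are then $O(1)$ too.

All magnetizations are therefore bounded away from $\pm1$. On a strong rod, $b_a(+,-)$ and $b_a(-,+)$ lie between two positive multiples of $\varepsilon$. On a weak rod $c_a-m_im_j=O(\varepsilon)$, and at a root $m_i=O(\varepsilon)$. Hence the stationary point lies in $\mathcal K$ for a suitable constant $A$.

## Appendix C: Bounds on the GBP fields

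Summing out a spin in a field $H$, placed between two couplings $K_1$ and $K_2$, produces the effective coupling

$$K=\frac14\ln\frac{\cosh2H+\cosh2(K_1+K_2)}{\cosh2H+\cosh2(K_1-K_2)} .$$

Its modulus is largest at $H=0$, where $\tanh K=\tanh K_1\tanh K_2$. The field $U_{\alpha\to a}$ is the coupling produced by summing out the two spins of $\alpha$ outside $a$. Applying the bound twice gives

$$|\tanh U_{\alpha\to a}|\le\prod_{a'\in\alpha,\ a'\ne a}|\tanh K_{\alpha a'}| . \tag{C1}$$

Let $\bar U=\max|U_{\alpha\to a}|$, $\bar J=\max|J_a|$ and $\lambda(x)=-\ln\tanh x$, and suppose that $\bar U>0$. At least one of the three rods in (C1) is idle, and so has $|J_{a'}|\le\delta$. Therefore

$$\lambda(\bar U)\ge\lambda(\bar U+\delta)+2\lambda(\bar U+\bar J).$$

We have $\lambda'(x)=-2/\sinh2x$ and $\lambda(x)\ge2e^{-2x}$. It follows that $2\delta/\sinh2\bar U\ge4e^{-2\bar U-2\bar J}$, that is,

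$$1-e^{-4\bar U}\le\delta e^{2\bar J}.$$

Thus $\bar U=O(\delta)$ for small $\delta$, and $\bar U=0$ when $\delta=0$. By (3), all couplings of the beliefs are bounded, and those on idle rods are $O(\delta)$.

In an Ising measure, the marginal field of a spin differs from its local field by at most the sum of the moduli of its couplings. By consistency, $H_{\alpha i}-H_i$ and $H_{ai}-H_i$ are therefore bounded. At a centre they are $O(\delta)$, because all rods there are idle. Equation (4) then shows that $H_i-h_i$ is bounded, and is $O(\delta)$ at a centre.

All beliefs are thus bounded away from zero. Moreover, in $b_\alpha$ the field at the centre and both couplings to the centre are $O(\delta)$. Setting these three parameters to zero leaves an unbiased independent spin at $o$ and a Markov chain on $i,k,j$. Hence $b_\alpha=b^*_\alpha+O(\delta)$.
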